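# On the sets of strong monotonicity in nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuously differentiable mapping on $\mathbf R^n_+$, $n\ge2$, which vanishes at the origin and whose Jacobian matrix has positive principal minors. The vectors $q\ge0$ for which the complementarity problem of $f(z)+q+tp$ has a monotone solution in every direction $p$ form a set $K(f)$. For linear $f$ this set is a polyhedral cone. The sets that occur for nonlinear $f$ are determined here: they are the closed convex sets $K\subset\mathbf R^n_+$ which equal the intersection of the $n$ sets $K+\mathbf R_+e^i$. The same question is answered for symmetric and for Minkowski Jacobian matrices. All these sets are attained by real analytic mappings, and the non-empty compact ones can be approximated using polynomial mappings. Moreover, no index set with two or more elements can be omitted from Megiddo's criterion, and for one cubic mapping the criterion has no semidefinite reformulation.

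*Key words*: Nonlinear Complementarity, Parametric Solution, Strong Monotonicity, Uniform Monotonicity, Minkowski Matrix, Semidefinite Representation.

## 1. Introduction

The linearly parametrized complementarity problem has the following form.

**Problem 1.1.** *Given $f:\mathbf R^n_+\to\mathbf R^n$ and $n$-vectors $q\ge0$ and $p$, find for each $t\ge0$ a vector $z=z(t)$ with*

$$z\ge0,\qquad f(z)+q+tp\ge0,\qquad z\cdot[f(z)+q+tp]=0.$$

Call $f$ *admissible* if it is continuously differentiable, $f(0)=0$, and all principal minors of its Jacobian matrix are positive throughout $\mathbf R^n_+$. There is then at most one solution for each $t$ (see [11]). The solution is *monotone* if each of its coordinates is non-decreasing on every interval on which it exists. The *set of strong monotonicity* of $f$ is

$$K(f)=\{q\ge0:\ z(t)\text{ is monotone for every }p\},$$

and *uniform monotonicity* means $K(f)=\mathbf R^n_+$. These terms describe the solution path and are unrelated to monotone operators.

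The question of monotonicity comes from Maier's work on elastoplastic structures [8]. For $f(z)=Mz$, Cottle [3] described $K(f)$ by finitely many homogeneous linear inequalities, and proved that uniform monotonicity holds exactly for Minkowski matrices. Kaneko [6] and Megiddo [9] extended these results. By the work of Pang and Chandrasekaran [13] and of Morris and Lawrence [12], the cone $K(f)$ has an interior point exactly when $M^{\mathsf T}$ is a hidden Minkowski matrix.

For nonlinear admissible mappings, Megiddo [10] characterized $K(f)$ by an infinite system of inequalities, recalled in Section 2. One may hope to reduce this system to a simpler one, or to derive from it some of the structure found in the linear case. The following problem asks how much can be derived. It does not seem to have been treated before.

**Problem 1.2.** *Which subsets of $\mathbf R^n_+$ have the form $K(f)$ with $f$ admissible?*

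For $n=1$ only $\mathbf R_+$ occurs. In Sections 3 and 4 we solve the problem for every $n\ge2$ and for three classes of mappings. Let $e^i$ be the $i$th unit vector, and put $K_i=K+\mathbf R_+e^i$ and $K_+=K+\mathbf R^n_+$. In each class, the sets that occur are exactly the closed convex sets $K\subset\mathbf R^n_+$ satisfying the condition in the table.

| Case | Admissible mappings | Condition on $K$ |
|---|---|---|
| A | all | $K=\bigcap_i K_i$ |
| B | with symmetric Jacobian matrices | $K=K_+\cap\bigcap_{i:\,K_i\ne K}K_i$ |
| C | with Minkowski Jacobian matrices | $K=K_+$ |

Case B is that of convex minimization over the orthant. For example, $K(f)$ is never a ball of full dimension. Yet, even in Case B, it can be any single point, or any compact convex subset of the orthant on which $q_n$ is constant. In Case C it can be empty, although every linearization of $f$ has Cottle's property of uniform monotonicity. Our mappings are real analytic, and their complementarity problems are always solvable. Hence neither of these additional assumptions yields any further restriction on $K(f)$.

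The nearest geometric precedent is the realization of convex sets as kernels of star-shaped sets by Post [14] and Klee [7]. Indeed, if a solution exists for every constant term $b=q+tp$, then $K(f)$ consists of the non-negative common star centres of the sublevel sets of the functions $z_i(b)$. Here all those sublevel sets must come from a single complementarity problem, and this gives rise to the conditions in the table.

Section 5 concerns polynomial mappings. We do not determine their sets exactly. We show that these sets approximate every non-empty compact set of Case A in the same dimension. We then show that all $2^n-n-1$ non-trivial index sets in Megiddo's criterion are needed, and that $K(f)$ has no semidefinite representation for a cubic mapping in 21 variables.

## 2. Preliminaries

Throughout, $n\ge2$ and $N=\{1,\dots,n\}$. Inequalities between vectors or matrices, strict ones included, are entrywise. We write $e$ for a vector of ones of the appropriate length, $\sigma(x)$ for the sum of the entries of $x$, and $|x|$ for the Euclidean norm. For $S\subset N$, $x^S$ is the subvector and $A_S$ the principal submatrix indexed by $S$. The Jacobian matrix of $f$ is $J=J(z)$.

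A *P-matrix* is a matrix with positive principal minors. Its inverse is again a P-matrix. A *Minkowski matrix* is a P-matrix with non-positive off-diagonal entries. Its principal submatrices have non-negative inverses. We shall use the positive definite Minkowski matrices

$$M(\beta)=nI-\beta ee^{\mathsf T}\quad(0<\beta<1),\qquad M(\beta)_S^{-1}=\frac1n\Big(I+\frac{\beta}{n-\beta|S|}\,ee^{\mathsf T}\Big)>0. \tag{2.1}$$

If $K\subset\mathbf R^n_+$ is closed and convex, then so are $K_i$ and $K_+$, since a bounded sum of non-negative vectors has bounded summands.

**Theorem 2.1** (Megiddo [10, Theorem 4.1]). *Let $f$ be admissible and $q\ge0$. Then $q\in K(f)$ if and only if*

$$J_S^{-1}(z)\,[q+f(z)]^S\ge0 \tag{2.2}$$

*whenever $z\ge0$ and $S\supset\{i:z_i>0\}$.*

For $|S|=1$, (2.2) always holds, because $f_i(se^i)$ increases from zero.

**Example 2.2.** Let $f(z)=(z_1+z_1z_2,\ z_2+z_1z_2)$. Here $\det J=1+z_1+z_2$. For $S=N$ the first inequality of (2.2) reads $(1+z_1)(q_1+z_1)\ge z_1q_2$, and the second is symmetric to it. Therefore $K(f)=\{q\ge0:|\sqrt{q_1}-\sqrt{q_2}|\le1\}$, which is neither a cone nor a polyhedron.

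We also need Whitney's approximation theorem [16]: if $h\in C^\infty(\mathbf R^n)$ and $\delta$ is a positive continuous function on $\mathbf R^n$, then there is a real analytic $\hat h$ on $\mathbf R^n$ such that $\hat h-h$ and its partial derivatives of orders one and two are smaller than $\delta(z)$ in absolute value at every $z$.

## 3. Restrictions on the set of strong monotonicity

**Theorem 3.1.** *Let $f$ be admissible. Then $K=K(f)$ is closed and convex and satisfies Condition A. If $J(z)$ is symmetric for all $z\ge0$, then $K$ satisfies Condition B. If $J(z)$ is a Minkowski matrix for all $z\ge0$, then $K$ satisfies Condition C.*

**Proof.** We may assume $K\neq\emptyset$. By Theorem 2.1, $K$ is defined within $\mathbf R^n_+$ by inequalities

$$r\cdot[q+f(z)]\ge0, \tag{3.1}$$

where $r$ is the row of $J_S^{-1}(z)$ with some index $i\in S$, completed by zeros. Thus $K$ is closed and convex. The right-hand side of each condition lies between $K$ and $\mathbf R^n_+$, so it suffices to show that it satisfies all the inequalities (3.1).

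(a) Since $r_i>0$, inequality (3.1) remains true on $K_i$. This gives Condition A.

(b) Let $J$ be symmetric. If $K_i\ne K$, we use (a). If $K_i=K$, we may let $q_i$ tend to infinity in (2.2). Hence column $i$ of $J_S^{-1}(z)$ is non-negative. By symmetry $r\ge0$, and (3.1) holds on $K_+$. This gives Condition B.

(c) For Minkowski matrices we always have $r\ge0$, which gives Condition C. ∎

**Remark 3.2.** Condition A excludes the simplex $\{q\ge0:\sigma(q)\le1\}$, since $e/(n-1)$ belongs to every $K_i$. It also excludes full-dimensional balls, as is seen from a point just outside the ball in direction $e$ from the centre. It holds for every closed convex subset of the orthant on which $q_n$ is constant, for then $K_1\cap K_n=K$. Conditions A and B agree on compact sets. The set $\{q\in\mathbf R^2_+:q_1\ge q_2\}$ satisfies A but not B.

## 4. Existence of mappings with a prescribed set

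Fix one of the three cases, and a closed convex set $K\subset\mathbf R^n_+$ satisfying its condition. We shall start from a mapping for which every $q\ge0$ satisfies (2.2), and alter it in small balls. Each alteration introduces one desired inequality into (2.2). The difficulty is to do this without introducing any inequality that fails on $K$.

Let $\Gamma$ be the set of pairs $(a,c)\in\mathbf R^n\times\mathbf R$ for which there is a $\delta>0$ with

$$a\cdot q+c\ge\delta(1+|q|)\qquad\text{for all }q\in K.$$

This is an open convex cone, and it contains all pairs with $a>0$ and $c>0$. If $a\cdot q+c\ge0$ on $K$, then $(a,c)+\Gamma\subset\Gamma$.

Let $\mathcal M$ be the class of P-matrices in Case A, of symmetric positive definite matrices in Case B, and of symmetric positive definite matrices with negative off-diagonal entries in Case C. For $y\in\mathbf R^n$, call the pair $(y,A)$ *good* if $A\in\mathcal M$ and every row of $A^{-1}$ lies in the open convex cone

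$$\Gamma_y=\{r:\ (r,\,r\cdot y)\in\Gamma\}.$$

If $(f(z),J(z))$ is good, then (2.2) holds at $z$ for $S=N$ and all $q\in K$. Goodness is an open condition. In Cases B and C, openness always refers to the space of symmetric matrices.

The first lemma supplies the inequalities to be introduced.

**Lemma 4.1.** *For every $q^*\in\mathbf R^n_+\setminus K$ there are a pair $(a,c)\in\Gamma$, an index $i$ and a vector $u$ with the following properties.*

(i) *$a\cdot q^*+c<0$ and $a_i=1$.*

(ii) *$a\cdot u=0$, $\sigma(u)>0$, and $u_j>0$ for $j\ne i$.*

(iii) *In Case C, $a>0$. In Case B, $a>0$ or $K_i\ne K$.*

**Proof.** Suppose first that $q^*\notin K_+$, as always happens in Case C. Separation gives a function $a\cdot q+c$ with $a\ge0$ which is non-negative on $K$ and negative at $q^*$. (For empty $K$, take $a=0$, $c=-1$.) If $q^*\in K_+$, then $K$ is non-empty and $q^*\notin K_i$ for some $i$; in Case B we can take $K_i\ne K$. Separation from $K_i$ gives such a function with $a_i\ge0$ in place of $a\ge0$.

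Add to $(a,c)$ a small positive vector, so that the function stays negative at $q^*$ and the entries of $a$ are not all equal. The new pair lies in $\Gamma$. If now $a>0$, let $i$ be the index of a largest entry of $a$. Otherwise we are in the second situation, and we keep the index $i$, for which $a_i>0$. Divide the pair by $a_i$. Then (i) and (iii) hold, and $a_l<1$ for some $l\ne i$.

We can therefore choose positive numbers $u_j$, $j\neq i$, with $\sum_{j\ne i}(1-a_j)u_j>0$. Setting $u_i=-\sum_{j\ne i}a_ju_j$ gives (ii). ∎

For $s>0$, the vector

$$y=ce^i+su \tag{4.1}$$

satisfies $a\cdot y=c$ and $y_j>0$ for $j\ne i$. Moreover, $\sigma(y)$ grows linearly with $s$. The next lemma is the main step.

**Lemma 4.2.** *Let $a,c,i,u$ be as in Lemma 4.1, let $y$ be given by (4.1), and suppose that $M(\beta)^{-1}y>0$. Then there is a continuous path of good pairs $(y,A(\tau))$, $0\le\tau\le1$, such that $A(0)=M(\beta)$ and row $i$ of $A(1)^{-1}$ is a positive multiple of $a$.*

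**Proof.** Let $i=1$ and write $a=(1,\alpha^1)$. Write the first row of $M(\beta)^{-1}$ as $\nu(1,\alpha^0)$, where $\nu>0$ and $\alpha^0>0$. This row has a positive product with $y$, so it lies in $\Gamma_y$. So does $a$, since $a\cdot y=c$. Put $\alpha^\tau=(1-\tau)\alpha^0+\tau\alpha^1$. By convexity, and since $y_2,\dots,y_n>0$,

$$(1,\alpha^\tau)\in\Gamma_y\quad(0\le\tau\le1),\qquad \Gamma_y+(0,w)\subset\Gamma_y\quad(w\ge0). \tag{4.2}$$

Our path consists of matrices of the form

$$A=\begin{pmatrix}\nu^{-1}+\alpha^{\mathsf T}B\gamma&-\alpha^{\mathsf T}B\\-B\gamma&B\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}\nu&\nu\alpha^{\mathsf T}\\ \nu\gamma&\nu\gamma\alpha^{\mathsf T}+B^{-1}\end{pmatrix}, \tag{4.3}$$

with $B$ symmetric positive definite of order $n-1$. If $\gamma=\alpha$, then $A$ is symmetric positive definite. The matrix $M(\beta)$ corresponds to $\gamma=\alpha=\alpha^0$ and $B=B_0=nI-\beta ee^{\mathsf T}$. In particular, $B_0\alpha^0=\beta e$.

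If $a>0$, choose $\mu\ge0$ so large that $(B_0+\mu I)\alpha^1>0$. Otherwise let $\mu=0$. Put $B_1=\eta(B_0+\mu I)$, where $\eta>0$ will be small.

*First stage.* Keep $\gamma=\alpha=\alpha^0$, and move $B$ along the segment from $B_0$ to $B_1$. Each such $B$ is a positive definite matrix of the form $b_1I-b_2ee^{\mathsf T}$ with $b_2>0$, so $B^{-1}>0$. Also $B\alpha^0>0$. Hence $A$ has negative off-diagonal entries, and (4.2) shows that the rows of $A^{-1}$ lie in $\Gamma_y$. These pairs are good in all three cases, for every $\eta>0$.

*Second stage.* Keep $B=B_1$, and let $\alpha=\alpha^\tau$, $0\le\tau\le1$. The first row of $A^{-1}$ stays in $\Gamma_y$ and ends at $\nu a$. The other rows are

$$\nu\gamma_j(1,\alpha^\tau)+\eta^{-1}(0,w^j), \tag{4.4}$$

where the $w^j>0$ are the rows of $W=(B_0+\mu I)^{-1}$. By Lemma 4.1(iii), one of the following choices of $\gamma$ applies.

(a) If $a>0$, take $\gamma=\alpha^\tau>0$. The rows (4.4) lie in $\Gamma_y$ by (4.2). Since $B_1\alpha^\tau>0$, the matrix $A$ is symmetric positive definite with negative off-diagonal entries.

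(b) If $a\not>0$ and we are in Case A, keep $\gamma=\alpha^0$. Again (4.2) applies to the rows (4.4). A principal minor of $A^{-1}$ containing the index 1 equals $\nu$ times a principal minor of $B_1^{-1}$ (the empty minor being 1), and so is positive. The remaining ones are principal minors of $\eta^{-1}(W+\eta\nu\gamma\alpha^{\mathsf T})$. For small $\eta$ these are positive for all $\tau$. Thus $A$ is a P-matrix.

(c) If $a\not>0$ and we are in Case B, then $K_1\ne K$. Take $\gamma=\alpha^\tau$, so that $A\in\mathcal M$. We claim that $(0,w)\in\Gamma_y$ for every $w>0$. Otherwise there would be points $q^k\in K$ with

$$(0,w)\cdot(q^k+y)\big/(1+|q^k|)\to0 .$$

Since $(0,w)\cdot y>0$ and $q^k\ge0$, this forces $|q^k|\to\infty$ and $q^k/|q^k|\to e^1$. Then $e^1$ is a recession direction of the closed convex set $K$, contrary to $K_1\ne K$. This proves the claim. As $\Gamma_y$ is an open cone, it contains the rows (4.4) for all $\tau$ once $\eta$ is small.

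The two stages together form the required path. ∎

Such a path can be traversed by a Jacobian matrix inside an arbitrarily small ball. This is an instance of Gromov's flexibility lemma [4, Section 2.2.7], proved in general by Bär and Hanke [1] with logarithmic cut-off functions. We include the short argument for the case we need.

**Lemma 4.3.** *Let $f$ be smooth, with $(f(z),J(z))$ good on an open ball $U$ centred at $z^*$. Let $(f(z^*),A(\tau))$, $0\le\tau\le1$, be a path of good pairs with $A(0)=J(z^*)$, and let $\varepsilon>0$. Then there is a smooth mapping $g$ with compact support in $U$ such that $|g|\le\varepsilon$, the pairs $(f+g,J+Dg)$ are good on $U$, and*

$$g(z^*)=0,\qquad J(z^*)+Dg(z^*)=A(1).$$

*In Cases B and C, $g$ is the gradient of a smooth function with compact support in $U$.*

**Proof.** By openness, we may assume that $A(\tau)$ is smooth on $\mathbf R$ and is constant for $\tau\le0$ and for $\tau\ge1$. Put $E(\tau)=A(\tau)-A(0)$, $x=z-z^*$ and $\tau(x)=\lambda\log(r/|x|)$, where $0<\lambda,r<1$. Define

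$$g=E(\tau(x))\,x\quad\text{(Case A)},\qquad g=\nabla\big[\tfrac12x^{\mathsf T}E(\tau(x))\,x\big]\quad\text{(Cases B and C)}.$$

Then $E(\tau(x))$ vanishes for $|x|\ge r$, and $g=E(1)x$ near $x=0$. The first and second derivatives of $\tau(x)$ are $O(\lambda/|x|)$ and $O(\lambda/|x|^2)$. Hence $g=O(r)$ and $Dg=E(\tau(x))+O(\lambda)$, with constants independent of $\lambda$ and $r$. For $|x|\le r$, the pair $(f+g,J+Dg)$ is therefore within $O(r+\lambda)$ of the given compact path of good pairs. It remains to take $r$ and $\lambda$ small. ∎

We now define the mapping to be altered. With $\sigma=\sigma(z)$ and $\psi(\sigma)=\frac12\log(1+\sigma)$, let

$$f^0(z)=nz-(\sigma-\psi(\sigma))\,e .$$

Its Jacobian matrix is $J^0=M(1-\psi'(\sigma))$, and $f^0(z)=J^0z+\omega(\sigma)e$, where $\omega=\psi-\sigma\psi'$. Since $\omega(0)=0$ and $\omega'=\sigma/(2(1+\sigma)^2)$, we have $\omega>0$ for $\sigma>0$, and $\omega\ge\sigma^2/16$ on $[0,1]$. If $0\ne z\ge0$ vanishes outside $S$, then

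$$(J^0_S)^{-1}>0,\qquad (J^0_S)^{-1}[f^0(z)]^S=z^S+\omega(\sigma)(J^0_S)^{-1}e>0. \tag{4.5}$$

Consequently $K(f^0)=\mathbf R^n_+$, and $(f^0(z),J^0(z))$ is good for all $0\ne z\ge0$.

The slow growth of $\psi$ gives $f^0$ a large range. If $\bar y=\sigma(y)/n>0$, then

$$f^0(z)=y\qquad\text{for}\qquad z=\tfrac1n\big[y+(\exp(2\bar y)-1-\bar y)\,e\big]. \tag{4.6}$$

For $y$ as in (4.1), all coordinates of this $z$ tend to $+\infty$ with $s$.

**Theorem 4.4.** *Let $n\ge2$, let $K\subset\mathbf R^n_+$ be a closed convex set satisfying Condition A, B or C, and let $\varepsilon>0$. Then there is an admissible $f$ with $K(f)=K$ and with the following properties.*

(i) *$f$ is real analytic in a neighbourhood of $\mathbf R^n_+$, and $|f-f^0|<\varepsilon$ on $\mathbf R^n_+$.*

(ii) *For all $z\ge0$, $J(z)$ is symmetric in Case B, and is a symmetric Minkowski matrix in Case C.*

(iii) *The complementarity problem of $f(z)+b$ is solvable for every $b\in\mathbf R^n$.*

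**Proof.** If $K=\mathbf R^n_+$, take $f=f^0$ and go to part (d).

(a) *A smooth mapping.* The open half-spaces $\{a\cdot q+c<0\}$ given by Lemma 4.1 cover $\mathbf R^n_+\setminus K$. Choose a countable subcover, and list its pairs as $(a^k,c_k)$, $k=1,2,\dots$, with each pair occurring infinitely often.

By (4.6) there are points $z^k>0$ such that $f^0(z^k)$ is a vector (4.1) belonging to the $k$th pair, $\sigma(z^1)\ge3$, and $\sigma(z^{k+1})\ge\sigma(z^k)+3$. Take a ball about $z^k$ inside the open orthant, on which $|\sigma-\sigma(z^k)|<1$. By (4.5), Lemmas 4.2 and 4.3 apply in this ball. They give a mapping $g^k$ with $|g^k|\le\varepsilon/2$.

The balls are disjoint and form a locally finite family. Hence $g=\sum_kg^k$ is smooth on $\mathbf R^n$. It vanishes for $\sigma\le2$ and near the boundary of the orthant. The mapping $f=f^0+g$ has the following properties on $\mathbf R^n_+$.

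1. If $\sigma\ge1$, then $(f(z),J(z))$ is good.
2. If $\sigma\ge1$, $S\ne N$, and $z$ vanishes outside $S$, then $J_S^{-1}>0$ and $J_S^{-1}[f(z)]^S>0$.
3. If $\sigma\le1$, then $J\in\mathcal M$ and $J_S^{-1}>0$ for all non-empty $S$.
4. For each $k$, some positive multiple $r$ of a row of $J^{-1}(z^k)$ satisfies $|(r,\,r\cdot f(z^k))-(a^k,c_k)|<1/k$.
5. $|f-f^0|<\varepsilon$.
6. $f(0)=0$, and $f(z)-J(z)z\ge0$ if $\sigma\le1$.

(b) *An analytic mapping.* Write $g=\sigma^4h$ in Case A, and $g=\nabla(\sigma^4h)$ in Cases B and C, where $h$ is smooth on $\mathbf R^n$ and vanishes for $\sigma\le2$. Replace $h$ by an analytic approximation with tolerance $\delta(z)$, as in Section 2. From now on $f$ denotes the resulting mapping. It is analytic for $\sigma>-1$, and its Jacobian matrix is symmetric in Cases B and C.

Each of Properties 1–5 imposes open conditions on $(f(z),J(z))$ for $z$ in closed sets. Only finitely many of these conditions concern any one compact layer $\{z\ge0:\ l\le\sigma\le l+1\}$. Hence they persist if $\delta$ is small enough on each layer. For $z\ge0$ with $\sigma\le1$, we have $f-f^0=O(\delta\sigma^3)$ and $J-J^0=O(\delta\sigma^2)$, so that

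$$f(z)-J(z)z=\omega(\sigma)e+O(\delta\sigma^3).$$

As $\omega\ge\sigma^2/16$, Property 6 persists too. Thus $f$ is admissible and satisfies (i) and (ii).

(c) *The set $K(f)$.* Let $q\in K$. For $\sigma\ge1$, (2.2) follows from Properties 1 and 2. For $\sigma\le1$, Properties 3 and 6 give

$$J_S^{-1}[q+f(z)]^S=z^S+J_S^{-1}[q+f(z)-Jz]^S\ge0 .$$

Hence $K\subset K(f)$.

Conversely, let $q\in\mathbf R^n_+\setminus K$. Then $a^k\cdot q+c_k$ takes the same negative value for infinitely many $k$. By Property 4, (2.2) fails at $z^k$ when such a $k$ is large. Hence $K(f)=K$.

(d) *Solvability.* We have $z\cdot f^0(z)=n|z|^2-\sigma^2+\sigma\psi(\sigma)\ge\sigma\psi(\sigma)$. Given $b$, it follows from (i) that for large $R$ we have $z\cdot[f(z)+b]>0$ whenever $z\ge0$ and $\sigma(z)=R$. By the theorem of Hartman and Stampacchia [5], the simplex $\{x\ge0:\sigma(x)\le R\}$ contains a point $z$ such that $(x-z)\cdot[f(z)+b]\ge0$ for all its points $x$. Taking $x=0$ shows that $\sigma(z)<R$. Therefore $z$ solves the complementarity problem. ∎

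Theorems 3.1 and 4.4 together prove the table of Section 1.

**Remark 4.5.** Megiddo's criterion for uniform monotonicity [10, Theorem 4.3] has two parts: $J_S^{-1}\ge0$ and $J_S^{-1}[f(z)]^S\ge0$, for $z$ and $S$ as in (2.2). For linear mappings the second is automatic. Case C shows exactly what the first part alone implies about $K(f)$: the set is closed, convex and invariant under the addition of non-negative vectors, and is otherwise arbitrary.

## 5. On polynomial mappings

Polynomials cannot approximate on the whole orthant in Whitney's sense. We approximate on a cube instead, and control the exterior by a factor of high degree.

**Theorem 5.1.** *Let $n\ge2$, let $K\subset\mathbf R^n_+$ be a non-empty compact convex set satisfying Condition A, and let $\varepsilon>0$. Then there is an admissible polynomial mapping $f$ with*

$$K\subset K(f)\subset\{q:\operatorname{dist}(q,K)<\varepsilon\}.$$

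**Proof.** (a) *A smooth mapping.* We use Case A of Section 4. Finitely many half-spaces $\{a^k\cdot q+c_k<0\}$ from Lemma 4.1 cover the compact set $X=\{q\ge0:\operatorname{dist}(q,K)=\varepsilon\}$. They still do so after small perturbations. Choose corresponding vectors $y^k$ by (4.1), with distinct positive sums. By (2.1), for $\beta$ near 1 the matrix $M=M(\beta)$ satisfies $z^k=M^{-1}y^k>0$ for all $k$.

The pair $(Mz,M)$ is good for $z>0$. Apply Lemmas 4.2 and 4.3 to $Mz$ in balls about the $z^k$ whose closures are disjoint and lie in the open orthant. Let $Z$ be the union of these closures. The result can be written as

$$\tilde f(z)=M\operatorname{diag}(z)\,(e+\tilde h(z)),$$

where $\tilde h$ is smooth and supported in $Z$. Every mapping sufficiently $C^1$-close to $\tilde f$ on $Z$ has good pairs on $Z$, and each $q\in X$ violates its inequalities (2.2) at some $z^k$.

(b) *A polynomial mapping.* Let $Q>0$ bound $\sigma(M_S^{-1}q^S)$ for all $q\in K$ and all $S$. Fix $\theta\in(\beta,1)$ and an integer $L\ge2$ such that $l\theta^{l-1}<1/n$ for all $l\ge L$. Fix $\delta$ with $0<\delta\le1/(32(1+Q))$. A further bound on $\delta$, depending only on $M$ and $\theta$, appears in (c). For $R>0$, an integer $d\ge L$ and a polynomial mapping $h$, put

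$$\phi(x)=x^L+\dots+x^d,\qquad \rho=1+\sum_j\phi(z_j/R),\qquad f(z)=M\operatorname{diag}(z)\,(\rho e+h).$$

For $z\ge0$ write $m=\max_jz_j$, $w=\nabla\rho/\rho\ge0$, and $\xi=\max_i\big(|h_i|+\sum_j|\partial_jh_i|\big)$.

For $x\ge0$ we have $\phi'\le d(1+\phi)$. Also, $G=1+x+\dots+x^d$ satisfies $\phi'\le G'\le G^2$ and $G\le(L+1)(1+\phi)$. Therefore

$$Rw_j\le\min\{d,\ (L+1)^2\rho\}. \tag{5.1}$$

As $R\to\infty$, $\rho$ tends to 1 in $C^1(Z)$, uniformly in $d$. Fix a large $R\ge4Q(L+1)^2$ with $Z\subset[0,R]^n$. Then take $h$ sufficiently $C^1$-close to $\tilde h$ on $[0,2R]^n$. For every $d$, the mapping $f$ is now as close to $\tilde f$ on $Z$ as (a) requires. We can also arrange that

$$(1+m)^2(1+\sigma(w))\,\xi\le\delta\rho\qquad\text{on }\mathbf R^n_+\setminus Z. \tag{5.2}$$

For $m\le2R$ this is achieved by the choice of $h$, independently of $d$, because (5.1) bounds $(1+\sigma(w))/\rho$. For $m>2R$ and fixed $h$, the left-hand side is at most $d$ times a fixed polynomial in $m$, whereas $\rho\ge(m/R)^d$. So (5.2) holds there once $d$ is large.

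It remains to verify admissibility, and (2.2) for $q\in K$, at points $z\notin Z$.

(c) *The principal minors.* We have $J=\rho(M+ME+Mzw^{\mathsf T})$, where $E=[\operatorname{diag}(h)+\operatorname{diag}(z)Dh]/\rho$. By (5.2), the absolute row sums of $E$ are at most $\delta$. For any non-empty $S\subset N$, (2.1) gives

$$M_S^{-1}(Mz)^S=z^S-\frac{\beta\sum_{j\notin S}z_j}{n-\beta|S|}\,e\ \ge\ z^S-\beta me .$$

If $\delta$ is small in terms of $M$ and $\theta$, it follows that $\det(M+ME)_S>0$ and that $x=(M+ME)_S^{-1}(Mz)^S\ge z^S-\theta me$. Now

$$\det J_S=\rho^{|S|}\det(M+ME)_S\cdot(1+w^S\cdot x).$$

If $x_j<0$, then $z_j<\theta m$ and $|x_j|\le m$, so that

$$w_j|x_j|\le\rho^{-1}\sum_{l=L}^d l\theta^{l-1}(m/R)^l<1/n .$$

Hence $\det J_S>0$, and $f$ is admissible.

(d) *The inequalities.* Let $q\in K$, and let $z$ vanish outside $S$. All indices in this part run over $S$. Put $v=J_S^{-1}[q+f(z)]^S$, $\hat q=M_S^{-1}q^S\ge0$, and $\rho_i=\rho+h_i\ge\rho/2$. Multiplying the equation for $v$ by $M_S^{-1}$, we obtain

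$$\rho_iv_i=\hat q_i+z_i\lambda_i,\qquad\text{where}\quad\lambda_i=\rho_i-\sum_jv_j\,\partial_j\rho_i . \tag{5.3}$$

It suffices to prove $\lambda\ge0$. Substituting the first of these equations in the second gives $\lambda_i+\pi\cdot\lambda=\kappa+\eta_i$, where

$$\pi_j=\frac{\rho w_jz_j}{\rho_j}\ge0,\qquad \kappa=\rho-\sum_j\frac{\rho w_j\hat q_j}{\rho_j},\qquad \eta_i=h_i-\sum_jv_j\,\partial_jh_i .$$

By (5.1) and the choice of $R$, we have $\rho/2\le\kappa\le\rho$. Put $\lambda^*=\kappa/(1+\sigma(\pi))$ and $\Delta=\max_i|\eta_i|$. Solving for $\lambda$ yields

$$|\lambda_i-\lambda^*|=\Big|\eta_i-\frac{\pi\cdot\eta}{1+\sigma(\pi)}\Big|\le2\Delta .$$

By (5.3), $|v_i|\le2Q+2m+4m\Delta/\rho$. With (5.2), this implies $\Delta\le\xi(1+2Q+2m)+4\delta\Delta$, and hence $\Delta\le4(1+Q)(1+m)\xi$. On the other hand, $\sigma(\pi)\le2m\sigma(w)$, and so

$$\lambda^*\ge\frac{\rho}{4(1+m)(1+\sigma(w))}\ge\frac{(1+m)\xi}{4\delta}\ge2\Delta .$$

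Thus $\lambda\ge0$, and $K\subset K(f)$. Finally, $K(f)$ is convex and misses $X$, which gives the second inclusion. ∎

In the linear theory, uniform monotonicity is decided by the index sets of size two, which detect the signs of the off-diagonal entries. No reduction of this kind is possible for polynomial mappings.

**Theorem 5.2.** *For every $S_0\subset N$ with $|S_0|\ge2$ there is an admissible polynomial mapping $f$ with $K(f)=\emptyset$ for which all the inequalities (2.2) with $S\ne S_0$ hold for every $q\ge0$.*

**Proof.** Choose $i\in S_0$, and put $T=S_0\setminus\{i\}$ and $P(z)=\prod_{j\in T}z_j^2$. Define

$$f_j=z_j\ \ (j\in T),\qquad f_l=z_l-P\ \ (l\notin S_0),\qquad f_i=z_i+P-\sum_{l\notin S_0}z_l .$$

With the variables in this order, $J$ is triangular with unit diagonal, so $f$ is admissible. Let $z\ge0$ vanish outside $S$, let $v$ be the left-hand side of (2.2), and put

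$$\Theta=\sum_{j\in T\cap S}(q_j+z_j)\,\partial_jP-P .$$

Then $\Theta=0$ if $T\not\subset S$, and $\Theta\ge P\ge0$ otherwise. For indices in $S$, substitution gives

$$v_j=q_j+z_j,\qquad v_l=q_l+z_l+\Theta,\qquad v_i=q_i+z_i-\Theta+\sum_{l\in S\setminus S_0}(q_l+\Theta).$$

These are non-negative unless $S=S_0$. For $S=S_0$ and any $q\ge0$, we get $v_i<0$ by taking $z_i=0$ and $P(z)>q_i$. ∎

Finally, one might try to replace (2.2) by a finite convex system with auxiliary variables. A set is *semidefinitely representable* if it is a projection of the solution set of a linear matrix inequality. Every polyhedron is such a set. The first convex semialgebraic sets without such a representation were found by Scheiderer [15]. We use the following theorem of Bodirsky, Kummer and Thom [2]: the cone of *copositive* quadratic forms in five variables, that is, of forms non-negative on $\mathbf R^5_+$, is not semidefinitely representable.

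**Theorem 5.3.** *There is an admissible mapping $f$ of degree three on $\mathbf R^{21}_+$, differing from the identity in one coordinate only, for which $K(f)$ is not semidefinitely representable.*

**Proof.** Write $z=(x,u,z_{21})$, where $x\in\mathbf R^5$ and $u=(u_{jk})_{1\le j\le k\le5}$. The cubic form

$$H(x,u)=\sum_{j\le k}\big(u_{jk}^3+x_j^3+x_k^3-u_{jk}x_jx_k\big)$$

is non-negative on the orthant, by the inequality of the arithmetic and geometric means. Let

$$f(z)=z-\big[\sigma(x)^2+H(x,u)\big]e^{21}.$$

All principal minors of $J$ equal 1. Consider vectors $q=(0,r,0)$ with $r=(r_{jk})\ge0$, and put

$$P_r(x)=\sigma(x)^2-\sum_{j\le k}r_{jk}x_jx_k .$$

For $l\in S$, $l\ne21$, the $l$th coordinate of the left-hand side of (2.2) is $q_l+z_l\ge0$. If $21\in S$, then by Euler's identity the last coordinate is

$$z_{21}+\sigma(x)^2+2H(x,u)+\sum r_{jk}\,(3u_{jk}^2-x_jx_k),$$

where the sum extends over those $u_{jk}$ whose index lies in $S$. This expression is at least $P_r(x)$. For $S=N$, $u=0$ and $z_{21}=0$, it equals $P_r(x)+O(|x|^3)$. Therefore $(0,r,0)\in K(f)$ if and only if $P_r$ is copositive.

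Suppose that $K(f)$ is semidefinitely representable. Then so is $F=\{P_r:(0,r,0)\in K(f)\}$, which is an affine image of a section of $K(f)$. The set $F$ is bounded, since copositivity of $P_r$ gives $r_{jk}\le4$. It contains all sufficiently small copositive forms, since $P_r=0$ for a strictly positive $r$.

Homogenize a representation of $F$ by multiplying its constant matrix by a new variable $\lambda\ge0$. For $\lambda>0$ the new system describes $\lambda F$. For $\lambda=0$ it admits only recession directions of $F$, hence only the zero form. We have thus represented the copositive cone, contrary to [2]. ∎

## References

[1] C. Bär and B. Hanke, "Local flexibility for open partial differential relations", *Communications on Pure and Applied Mathematics* 75 (2022) 1377–1415.

[2] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", *Journal of the European Mathematical Society*; arXiv:2206.06312.

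[3] R.W. Cottle, "Monotone solutions of the parametric linear complementarity problem", *Mathematical Programming* 3 (1972) 210–224.

[4] M. Gromov, *Partial differential relations* (Springer, Berlin, 1986).

[5] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115 (1966) 271–310.

[6] I. Kaneko, "Isotone solutions of parametric linear complementarity problems", *Mathematical Programming* 12 (1977) 48–59.

[7] V. Klee, "A theorem on convex kernels", *Mathematika* 12 (1965) 89–93.

[8] G. Maier, "Problem – on parametric linear complementarity problems", *SIAM Review* 14 (1972) 364–365.

[9] N. Megiddo, "On monotonicity in parametric linear complementarity problems", *Mathematical Programming* 12 (1977) 60–66.

[10] N. Megiddo, "On the parametric nonlinear complementarity problem", *Mathematical Programming Study* 7 (1978) 142–150.

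[11] J.J. Moré, "Classes of functions and feasibility conditions in nonlinear complementarity problems", *Mathematical Programming* 6 (1974) 327–338.

[12] W.D. Morris, Jr. and J. Lawrence, "Geometric properties of hidden Minkowski matrices", *SIAM Journal on Matrix Analysis and Applications* 10 (1989) 229–232.

[13] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm", *Mathematical Programming Study* 25 (1985) 13–27.

[14] K.A. Post, "Star extension of plane convex sets", *Indagationes Mathematicae* 26 (1964) 330–338.

[15] C. Scheiderer, "Spectrahedral shadows", *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 26–44.

[16] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets", *Transactions of the American Mathematical Society* 36 (1934) 63–89.
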